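\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\uh}{\upharpoonright}

\begin{document}
\title{A Short Proof of the Data Processing Inequality for Computable Lipschitz Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{mutual dimensions} $mdim$ and $Mdim$ measure how much algorithmic information two sequences have in common per symbol. Case proved that a computable Lipschitz reduction cannot raise them: when $Z$ is obtained from $X$ by such a reduction, every sequence $Y$ satisfies
\[
mdim(Z:Y) \leq mdim(X:Y) \text{ and } Mdim(Z:Y) \leq Mdim(X:Y).
\]
We prove this theorem in a few lines from the existence of an optimal machine. The proof compares prefixes of equal length, loses only an additive constant, and does not use symmetry of information.

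We also give a self-contained proof, by one counting argument, of Case's extension to reductions whose use is asymptotically at most $\alpha n$ with $\alpha \geq 1$, where the inequalities acquire a factor $\alpha$. His reverse inequalities, for uniquely yielding functionals with bounded yield, then follow by his inversion argument.
\end{abstract}

\section{Introduction}
Computing with an object should not reveal anything new about a second object. A \emph{data processing inequality} makes this principle precise. For strings, shared information is measured by $I(x:y) = K(y) - K(y\,|\,x)$, where $K$ is prefix-free Kolmogorov complexity, and each partial computable function $f$ satisfies
\begin{equation}\label{strings}
I(f(x):y) \leq I(x:y) + O(1)
\end{equation}
on its domain \cite{LiVit}. For infinite objects, Case and Lutz \cite{CasLutA,CasLutB} introduced the lower and upper \emph{mutual dimensions} $mdim$ and $Mdim$, building on the constructive dimension of Lutz \cite{Lutz} and its characterization by Mayordomo \cite{Mayo}. For two sequences, these are the lower and upper growth rates of the mutual information between their prefixes.

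The counterpart of (\ref{strings}) for sequences is the main theorem of Case \cite[Theorem 3.8]{Case}. It concerns \emph{computable Lipschitz reductions} (\emph{cl-reductions}), which produce $n$ symbols of output from the first $n + c$ symbols of the oracle, for a constant $c$. The theorem gives
\[
mdim(Z:Y) \leq mdim(X:Y) \quad\text{and}\quad Mdim(Z:Y) \leq Mdim(X:Y)
\]
for arbitrary sequences $X$, $Y$, and $Z$ with $Z$ cl-reducible to $X$. Our purpose is to simplify its proof.

The only earlier proof known to us is the one in \cite{Case}, which is modeled on the treatment of Euclidean space in \cite{CasLutA}. It compares $I(Z \uh n : Y \uh n)$ with $I(X \uh (n+c) : Y \uh (n+c))$. Lengthening the prefix of $Y$ changes both terms in the definition of $I$, so the proof exchanges the two arguments, lengthens the prefix, and exchanges them back. The exchanges rest, through \cite{CasLutB}, on the symmetry of information identity
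\[
K(x,y) = K(x) + K(y\,|\,x,K(x)) + O(1)
\]
(see \cite{Gacs,LiVit}). Seven lemmas and corollaries lead up to the theorem, two of them quoted from other papers.

We do not lengthen any prefix. The $c$ oracle symbols missing from $X \uh n$ have a bounded number of possible values, so they can be built into a machine. Thus $X \uh n$ is, up to a constant, at least as useful a condition as $Z \uh n$. The term $K(Y \uh n)$ is the same on both sides, and the theorem follows.

The ingredients of this argument are known. Supplying the last $c$ symbols as advice is the idea by which Downey, Hirschfeldt, and LaForte \cite{DHL} showed that $K(Z \uh n) \leq K(X \uh n) + O(1)$ under a cl-reduction, which they called an sw-reduction. Preprocessing the condition is the usual proof of (\ref{strings}), and a version with advice appears in \cite[Lemma 6.2]{CasLutA}. Case applies that version with $n$ as the advice. Our contribution is the observation that, when the advice is the missing part of the oracle, all the other steps can be dropped.

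In section 3, we give this proof. It consists of Lemma \ref{advice} and Theorem \ref{dpi}, and it depends on nothing that follows them. We then treat reductions whose use is asymptotically at most $\alpha n$, where $\alpha \geq 1$, and recover Case's inequalities
\[
mdim(Z:Y) \leq \alpha \cdot mdim(X:Y) \quad\text{and}\quad Mdim(Z:Y) \leq \alpha \cdot Mdim(X:Y).
\]
For this extension we do lengthen the prefix of $Y$. We use the counting idea of Kolmogorov and Levin \cite{ZvoLev} that underlies symmetry of information, applied once and written out in full.

In section 4, we deduce the reverse inequalities of \cite{Case} for uniquely yielding functionals with bounded yield. The deduction is Case's, and we include it for completeness.

\section{Preliminaries}
Fix a finite alphabet $\Sigma$ with at least two symbols. \emph{Strings} are elements of $\Sigma^*$ and \emph{sequences} are elements of $\Sigma^{\infty}$. The prefix of $S$ of length $n$ is $S \uh n$, and $\sqsubseteq$ is the prefix relation. Logarithms are to base $2$.

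A \emph{Turing functional} $\Phi$ is given by an oracle machine with inputs in $\mathbb{N}$ and outputs in $\Sigma^*$. The equation $\Phi^X = Z$ means that $\Phi^X(n) = Z \uh n$ for every $n$. A string may also serve as the oracle, in which case a query beyond its end causes divergence. The \emph{use} $\phi^X_{use}(n)$ of a halting computation $\Phi^X(n)$ is the length of the shortest prefix of $X$ that contains every queried position. Hence, when $\Phi^X = Z$,
\begin{equation}\label{use}
\Phi^{X \uh r}(n) = Z \uh n \quad\text{for all } r \geq \phi^X_{use}(n).
\end{equation}

A \emph{machine} is a partial computable function $M: \{0,1\}^* \times \Sigma^* \rightarrow \Sigma^*$ such that $M(\cdot,x)$ has prefix-free domain for each $x$. Let $K_M(y\,|\,x)$ be the least length of a program $\pi$ with $M(\pi,x) = y$, or $\infty$ if there is none. The one result that we quote is the invariance theorem \cite{LiVit}: there is a machine $U$ such that each machine $M$ has a constant $c_M$ with
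\begin{equation}\label{opt}
K_U(y\,|\,x) \leq K_M(y\,|\,x) + c_M \quad\text{for all } x,y \in \Sigma^*.
\end{equation}
We write $K(y\,|\,x)$ for $K_U(y\,|\,x)$, and $K(y)$ when $x$ is empty.

\begin{definition}
The \emph{mutual information} of strings $x$ and $y$ is $I(x:y) = K(y) - K(y\,|\,x)$. Sequences $S$ and $T$ have \emph{lower} and \emph{upper mutual dimensions}
\[
mdim(S:T) = \liminf_{n \rightarrow \infty}\frac{I(S \uh n:T \uh n)}{n\log|\Sigma|}, \qquad
Mdim(S:T) = \limsup_{n \rightarrow \infty}\frac{I(S \uh n:T \uh n)}{n\log|\Sigma|}.
\]
\end{definition}

These are the definitions used in \cite{Case}. Both dimensions are finite and nonnegative, since (\ref{opt}) gives $K(y) = O(|y|+1)$ and $K(y\,|\,x) \leq K(y) + O(1)$.

\section{Bounded Use and Data Processing Inequalities}
We start with cl-reductions, for which one supporting lemma is enough.

\begin{definition}
We call $Z$ \emph{cl-reducible} to $X$ if there are a Turing functional $\Phi$ and a constant $c \in \mathbb{N}$ with $\Phi^X = Z$ and $\phi^X_{use}(n) \leq n + c$ for all $n$.
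\end{definition}

\begin{lemma}\label{advice}
If $Z$ is cl-reducible to $X$, then there is a constant $d$ such that
\[
K(y\,|\,X \uh n) \leq K(y\,|\,Z \uh n) + d
\]
for all $n \in \mathbb{N}$ and $y \in \Sigma^*$.
\end{lemma}

\begin{proof}
Let $\Phi$ and $c$ witness the reduction. For each of the finitely many $w \in \Sigma^c$, define
\[
M_w(\pi,x) = U\big(\pi,\Phi^{xw}(|x|)\big).
\]
This is a machine because $U$ is. Let $d$ be the largest of the constants $c_{M_w}$. Given $n$, choose $w$ with $(X \uh n)w = X \uh (n+c)$. By (\ref{use}), $M_w(\pi,X \uh n) = U(\pi,Z \uh n)$ for every $\pi$. So $K_{M_w}(y\,|\,X \uh n) = K(y\,|\,Z \uh n)$, and (\ref{opt}) gives the claim.
\end{proof}

\begin{theorem}[Case {\cite[Theorem 3.8]{Case}}]\label{dpi}
Let $X,Y,Z \in \Sigma^{\infty}$ with $Z$ cl-reducible to $X$. Then
\[
mdim(Z:Y) \leq mdim(X:Y) \quad\text{and}\quad Mdim(Z:Y) \leq Mdim(X:Y).
\]
\end{theorem}

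\begin{proof}
Take $y = Y \uh n$ in Lemma \ref{advice} and subtract both sides from $K(Y \uh n)$. This gives
\[
I(Z \uh n:Y \uh n) \leq I(X \uh n:Y \uh n) + d.
\]
Divide by $n\log|\Sigma|$ and take lower and upper limits.
\end{proof}

The proof of the main theorem is now complete. The rest of this section concerns larger bounds on the use, for which the missing oracle symbols may be too many to supply as advice. The next lemma takes the place of \cite[Lemma 3.6]{Case}. It is a form of the known fact that processing two strings separately cannot substantially increase their mutual information \cite[Corollary 4.5]{GruVit}. We prove it directly by Kolmogorov--Levin counting \cite{ZvoLev}.

\begin{lemma}\label{count}
Let $X,Y,Z \in \Sigma^{\infty}$ with $\Phi^X = Z$. Whenever $r \geq \max\{2,n,\phi^X_{use}(n)\}$,
\[
I(Z \uh n:Y \uh n) \leq I(X \uh r:Y \uh r) + O(\log r),
\]
where the implied constant does not depend on $n$ or $r$.
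\end{lemma}

\begin{proof}
Write $x = X \uh r$, $z = Z \uh n$, $u = Y \uh n$, and $v = Y \uh r$. Let $k = K(v)$ and $A = \{s \in \Sigma^* \,|\, K(s) \leq k\}$. The set $A$ has fewer than $2^{k+1}$ elements and can be enumerated from $k$. It contains the extension $v$ of $u$, so the number of extensions of $u$ in $A$ lies in $[2^t,2^{t+1})$ for some integer $t$ with $0 \leq t \leq k$. We describe two programs. Each begins with a self-delimiting code for $(n,k,t)$, which takes $O(\log r)$ bits because $k = O(r)$.

Consider the strings of length $n$ that have at least $2^t$ extensions in $A$. They can be enumerated from $(n,k,t)$, and there are fewer than $2^{k+1-t}$ of them, since no two have a common extension. Specifying $u$ by its position in this enumeration, written with exactly $k+1-t$ bits, shows that
\begin{equation}\label{first}
K(u) \leq k - t + O(\log r).
\end{equation}

Next, a machine given $x$ can compute $z = \Phi^x(n)$ and then obtain $u$ from a shortest program for $u$ given $z$. It can then enumerate the extensions of $u$ in $A$ and select $v$ by its position, written with exactly $t+1$ bits. Hence
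\begin{equation}\label{second}
K(v\,|\,x) \leq K(u\,|\,z) + t + O(\log r).
\end{equation}

Adding (\ref{first}) and (\ref{second}) cancels $t$. Since $k = K(v)$, the sum rearranges to
\[
K(u) - K(u\,|\,z) \leq K(v) - K(v\,|\,x) + O(\log r). \qedhere
\]
\end{proof}

\begin{theorem}\label{linear}
Let $X,Y,Z \in \Sigma^{\infty}$ and $1 \leq \alpha < \infty$. If $\Phi^X = Z$ and $\limsup_{n} \phi^X_{use}(n)/n \leq \alpha$, then
\[
mdim(Z:Y) \leq \alpha \cdot mdim(X:Y) \quad\text{and}\quad Mdim(Z:Y) \leq \alpha \cdot Mdim(X:Y).
\]
\end{theorem}

\begin{proof}
Fix $\beta > \alpha$ and put $n_r = \lfloor r/\beta \rfloor \leq r$. For all large $r$, we have $\phi^X_{use}(n_r) \leq \beta n_r \leq r$, so Lemma \ref{count} gives
\[
\frac{n_r}{r} \cdot \frac{I(Z \uh n_r:Y \uh n_r)}{n_r\log|\Sigma|} \leq \frac{I(X \uh r:Y \uh r)}{r\log|\Sigma|} + o(1).
\]
As $r \rightarrow \infty$, the ratio $n_r/r$ tends to $1/\beta$, and $n_r$ runs through all natural numbers in order, taking each value finitely often. The lower and upper limits of the left side are therefore $mdim(Z:Y)/\beta$ and $Mdim(Z:Y)/\beta$. Those of the right side are $mdim(X:Y)$ and $Mdim(X:Y)$. Now let $\beta$ decrease to $\alpha$.
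\end{proof}

Theorem \ref{linear} covers the use bound $\lceil \alpha(n+c) \rceil$ of \cite[Corollary 3.9]{Case}. It also yields the Bounded Use Processing Lemma \cite[Lemma 3.7]{Case}, where we read ``increasing'' as strictly increasing.

\begin{corollary}\label{general}
Let $m: \mathbb{N} \rightarrow \mathbb{N}$ satisfy $L = \limsup_n m(n)/n \geq 1$, as every strictly increasing $m$ does. If $\Phi^X = Z$ and $\phi^X_{use}(n) \leq m(n)$ for all $n$, then, for every $Y \in \Sigma^{\infty}$, each of the inequalities
\[
mdim(Z:Y) \leq L \cdot mdim(X:Y) \quad\text{and}\quad Mdim(Z:Y) \leq L \cdot Mdim(X:Y)
\]
holds provided that its right side is not $\infty \cdot 0$.
\end{corollary}

\begin{proof}
If $L$ is finite, apply Theorem \ref{linear} with $\alpha = L$. Otherwise the right side is $\infty$.
\end{proof}

The assumption $L \geq 1$ cannot be dropped. Let $X$ be a Martin-L\"of random binary sequence, and let $Y = Z$ be the result of writing each bit of $X$ twice. Then $m(n) = \lceil n/2 \rceil$ bounds the use, while $mdim(Z:Y) = mdim(X:Y) = 1/2$.

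The proof of Theorem \ref{linear} chooses the oracle length $r$ first and the output length $n_r$ second. The proof of \cite[Lemma 3.7]{Case} uses the opposite order, and it ends by identifying a lower limit along the lengths $m(n)$ with the lower limit along all lengths. That step is harmless when the range of $m$ has bounded gaps, but for general $m$ the first limit may be larger. The order used here avoids the step.

\section{Bounded Yield and Reverse Data Processing Inequalities}
When a reduction can be inverted with small use, the results of section 3 apply to its inverse. The following notions from \cite{Case} provide such an inverse. For a string $w$, we write $w \sqsubseteq \Phi^T$ if $\Phi^T(i) = w \uh i$ for all $i \leq |w|$. As in the proof of \cite[Lemma 4.1]{Case}, $\Phi^T$ need not be total here.

\begin{definition}
Suppose that $\Phi^X = Z$. The \emph{yield} $\phi^X_{yield}(n)$ is the least $i$ for which $\Phi^{X \uh n}(i)$ diverges. We call $\Phi$ \emph{uniquely yielding} for $X$ if every $n \in \mathbb{N}$ and $T \in \Sigma^{\infty}$ satisfy
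\[
Z \uh \phi^X_{yield}(n) \sqsubseteq \Phi^T \Rightarrow X \uh n \sqsubseteq T.
\]
If, in addition, $m$ is a computable function with $\phi^X_{yield}(n) \leq m(n)$ for all $n$, then $Z$ is \emph{$m$-uyb-reducible} to $X$.
\end{definition}

\begin{lemma}[Case {\cite[Lemma 4.1]{Case}}]\label{invert}
If $Z$ is $m$-uyb-reducible to $X$, then some Turing functional computes $X$ from $Z$ with use bounded by $m$.
\end{lemma}

\begin{proof}
Let $\Phi$ witness the hypothesis. On input $n$, read $Z \uh m(n)$ and search, by dovetailing, for a string $x$ of length at least $n$ with $\Phi^x(i) = Z \uh i$ for all $i \leq m(n)$. Output $x \uh n$. The search ends because every sufficiently long prefix of $X$ qualifies. Any sequence $T$ extending the string found satisfies $Z \uh \phi^X_{yield}(n) \sqsubseteq \Phi^T$, so $x \uh n = T \uh n = X \uh n$.
\end{proof}

\begin{theorem}[Case {\cite[Theorem 4.3]{Case}}]\label{reverse}
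Let $X,Y,Z \in \Sigma^{\infty}$ with $Z$ $m$-uyb-reducible to $X$, where $m(n) = n + c$ for a constant $c \in \mathbb{N}$. Then
\[
mdim(X:Y) \leq mdim(Z:Y) \quad\text{and}\quad Mdim(X:Y) \leq Mdim(Z:Y).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{invert}, $X$ is cl-reducible to $Z$. Apply Theorem \ref{dpi}.
\end{proof}

Thus this theorem, too, needs neither symmetry of information nor counting. Combining Lemma \ref{invert} with Corollary \ref{general} instead gives the Bounded Yield Processing Lemma \cite[Lemma 4.2]{Case}.

\begin{corollary}
Let $Z$ be $m$-uyb-reducible to $X$, where $L = \limsup_n m(n)/n \geq 1$. For every $Y \in \Sigma^{\infty}$, each of the inequalities
\[
mdim(X:Y) \leq L \cdot mdim(Z:Y) \quad\text{and}\quad Mdim(X:Y) \leq L \cdot Mdim(Z:Y)
\]
holds provided that its right side is not $\infty \cdot 0$.
\end{corollary}

The bound $m(n) = \lceil \alpha(n+c) \rceil$ with $\alpha \geq 1$ gives \cite[Corollary 4.4]{Case}. The statements about individual functionals \cite[Corollaries 3.10, 3.11, 4.5, and 4.6]{Case} are the instances $Z = \Phi^X$ of the results above.

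\end{document}
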